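# Factors, Objects, and Gaussians: A Unique Factorization Theorem for Disentanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

A scene can be described by independent factors of variation or by a set of objects. Identifiability results postulate one of these descriptions, add regularity assumptions, and show that it can be recovered. We show that both descriptions can be derived without any generative model.

Consider two or more dependent frames with values in arbitrary standard Borel spaces. We assume that each frame has maximal correlation below one with some context of other frames, and that it is determined by what it predicts about this context. We prove that the data then split uniquely into three independent parts: a Gaussian part, countably many indecomposable non-Gaussian factors, and a Poisson cloud of objects that keep their identity across frames. Every other decomposition into independent parts, by any measurable encoder, regroups these pieces and acts linearly on the Gaussian one.

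In particular, the Gaussian rotation behind the impossibility theorem of Locatello et al. is the only source of entanglement that remains. The objects, their number, and their tracks are identifiable under any injective renderer. We use no smoothness, densities, moments, or knowledge of the latent dimension, and we show that neither assumption can be dropped.

## 1 Introduction

### 1.1 Broad Motivation

Representation learning has given two answers to the question of what a scene is made of: a vector of independent factors, and an unordered set of objects. Locatello's dissertation [Loc21] studies both.

Its Chapter 8 shows that factors cannot be recovered from i.i.d. observations, because one can turn them into Gaussians, rotate, and turn them back without changing the data [Loc+19]. Chapter 12 shows that pairs of frames restore identifiability in a specific smooth model. Chapter 13 argues that vectors are the wrong format for scenes with several objects and introduces Slot Attention. The dissertation closes by asking how disentanglement should be modelled when there are many objects. It also notes that slots have no notion of an object beyond what the task imposes.

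Gaussian rotations, identifiable factors, and sets of objects appear there as separate phenomena. We show that they are the three terms of one decomposition and that, under two assumptions, there is no fourth.

### 1.2 Summary of Main Results

We address two questions.

1. *Which independent parts can be discovered in a video if we assume no model for it?*

   Theorem 1 lists all of them. The video is a product of a Gaussian part, prime factors, and a cloud of objects. This product is unique, and every independent part is read off from it. Proposition 4 shows that the assumptions are needed.

2. *If a model explains a video by objects, must these be the true objects?*

   Theorem 2 shows that they must, up to a relabeling of single-object states that is shared by all objects. Corollary 3 combines the two theorems to identify global factors, objects, and the attributes inside each object.

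### 1.3 Relation with Prior Work

**Relation with ICA.** Linear ICA is identifiable up to its Gaussian part [Com94], and so is its version with multidimensional sources [GT12]. For nonlinear mixtures, temporal or multi-view dependence gives sufficient conditions [HM17, Gre+19, Häl+21, SO23]. These results assume finitely many real sources with smooth densities and a smooth mixing map. They do not need our two assumptions, and [Häl+21] also allows additive noise, so they are not special cases of ours. Klindt, LeCun, and Balestriero [KLB26] allow measurable encoders and prove linear identifiability for Gaussian latents. All these works start from a postulated model.

**Relation with object-centric learning.** The guarantees of [Bra+23, Lac+23] fix the number of slots and restrict the renderer to be compositional or additive. We use dependence between frames instead. The number of objects is random and the renderer is only injective.

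**Relation with product decompositions.** Unique factorization theorems are known for relational structures [McK71] and, up to a Euclidean factor, for geodesic metric spaces [FL08]. The closest work in probability is that of Feldman [Fel71] and Tsirelson [Tsi04, Tsi14]. They start from a *given* Boolean algebra of independent σ-fields and study when it is generated by additive functions, which leads to Gaussian and Poisson noise. Tsirelson also relates this property to couplings with maximal correlation below one. For us no Boolean algebra is given. The main task is to show that *all* decompositions of the data fit into one, outside the Gaussian part.

**Borrowed techniques.** Slow features of independent sources are additive [SZW14], by the same mechanism that makes maximal correlation tensorize [Wit75]. Lemma 9 is a relative version of this fact. Lemma 6 adapts the Hessian proof of linear ICA [The04, GT12]. Recovering a point map from the first Poisson chaos follows Roy [Roy09].

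## 2 Problem Formulation

We consider the following setting:

▷ A *video* is a finite or countable family $x=(x_t)_{t\in\mathbb T}$ of random elements of standard Borel spaces, called frames. Two frames suffice. They may also be augmentations or modalities, and no stationarity is assumed.

▷ A *representation* of $x$ is a video $a$ in which each $a_t$ is a measurable function of $x_t$. We identify $a$ and $b$ if $\sigma(a_t)=\sigma(b_t)$ for all $t$. All statements hold up to null sets.

▷ A *factorization* $x=a^1\otimes a^2\otimes\cdots$ is a finite or countable family of representations that are independent as whole videos and such that $(a^i_t)_i$ determines $x_t$ for every $t$. Its members are *factors*.

▷ A non-constant video is *prime* if its only factors are itself and the constant video.

A generative model with independent latent processes and an injective decoder gives a factorization. Any learned model of this form that matches the law of $x$ gives another one, by inverting its decoder. Identifiability asks how the two are related.

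**Assumptions.** For every $t$ there is a set of other frames $C(t)$, its *context*, such that:

**(A1)** The maximal correlation $\rho_t=\sup_{f,f'}\operatorname{corr}\big(f(x_t),f'(x_{C(t)})\big)$ is less than $1$.

**(A2)** The variables $\mathbb E[f(x_{C(t)})\mid x_t]$, for $f\in L^2$, generate $\sigma(x_t)$.

The first assumption says that no feature is frozen or arbitrarily close to frozen. The second says that different states of a frame make different predictions.

**Gaussian videos.** A video $g$ is *Gaussian* if $\sigma(g_t)=\sigma(G_t)$, where the $G_t$ are closed subspaces spanning a Hilbert space $G$ of centered jointly Gaussian variables. A *linear factor* of $g$ is $(\sigma(QG_t))_t$, where $Q$ is an orthogonal projection of $G$ with $QG_t\subset G_t$ for all $t$.

**Clouds.** Let $O_t$ be standard Borel spaces of object states, each with a measurable *label* map to $[0,1]$. An *object* is a sequence $o=(o_t)$ with $o_t\in O_t\cup\{\varnothing\}$, where $\varnothing$ means absent. It is present in at least one frame and has the same label whenever it is present. One may think of the label as a persistent attribute such as color.

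A *cloud* is a Poisson process $N$ of objects whose intensity $\nu$ gives measure zero to each single label and has σ-finite marginals $\nu_t$ on $O_t$. Its frame $N_t$ is the unordered set of states present at time $t$.

Suppose that measurable sets $D_t\subset O_t$ are such that $\nu$-almost every object lies in $D_t$ either in all frames where it is present or in none. Then $(N_t\cap D_t)_t$ is a *sub-cloud*. It is a cloud and a factor of $N$.

**Examples.** The following pairs of frames satisfy (A1) and (A2).

▷ Finite frames whose joint probability matrix has a connected support graph, no two proportional rows, and no two proportional columns.

▷ Finitely many independent variables of any type, where the $i$-th is independently kept with probability $p_i\in(0,1)$ and resampled otherwise. Here $\rho=\max_i p_i$.

▷ A stationary Poisson population of objects with continuously distributed colors and uniform positions on a torus. Each object survives with probability $p\in(0,1)$ and takes a Gaussian step, and new objects are born. Conditional expectation acts on the $n$-th Poisson chaos as the $n$-th tensor power of $p$ times the motion kernel. It therefore has dense range, and $\rho=p$.

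## 3 Analysis

### 3.1 Unique Factorization

**Theorem 1.** *Let $x$ satisfy (A1) and (A2).*

*(a) There is a factorization*
$$x=g\otimes z^1\otimes z^2\otimes\cdots\otimes N,$$
*where $g$ is Gaussian, the $z^i$ are at most countably many non-Gaussian primes, and $N$ is a cloud. Any of the three parts may be absent.*

*(b) This factorization is unique up to the order of the $z^i$. The spaces $G_t$ of $g$ are unique as well.*

*(c) The factors of $x$ are exactly the products of a linear factor of $g$, a subfamily of the $z^i$, and a sub-cloud of $N$.*

*Proof sketch.* We study the largest space of features that are additive for every factorization at once.

(i) On this space, factors act as orthogonal projections, which commute outside an independent Gaussian subspace (Lemma 6).

(ii) This commutativity lets us truncate additive features, so that they have exponential moments (Lemma 7).

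(iii) If $f$ is additive, so is $\log\mathbb E[e^f\mid\text{other frames}]$ (Lemma 8). The slowest features not yet explained are additive too (Lemma 9). Hence additive features determine the frames (Proposition 10).

(iv) The commuting projections form a Boolean algebra. Its atoms are primes. Its atomless part carries a process with independent increments, whose jumps are the objects. $\square$

**Discussion.**

▷ *A converse to the impossibility theorem.* Outside $g$, any two factorizations have a common refinement. Inside $g$ they are orthogonal decompositions of the same Gaussian space. The rotation used in [Loc+19] is thus the only way in which two independent descriptions can be entangled.

▷ *Objects are a conclusion.* The assumptions mention no sets, counts, or identities. Still, a video with no prime factor and no Gaussian factor must be a cloud.

▷ *Vectors are not enough.* A non-empty cloud can always be split further. If one is present, no factorization into finitely or countably many blocks is the finest. This gives a precise form to the argument for set representations in [Loc21, Chapter 13].

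▷ *Discrete data.* For finite frames, $g$ and $N$ are absent. Every matrix in the first example is therefore a Kronecker product of primes in exactly one way, up to permutations. Splitting greedily in any order reaches the same primes.

### 3.2 Identifiability of Objects

**Theorem 2.** *Let $N$ be a cloud that satisfies (A1) and (A2).*

*(a) Every factor of $N$ is a sub-cloud.*

*(b) Let $\hat N$ be a cloud with $\sigma(\hat N_t)=\sigma(N_t)$ for all $t$. Then there are measurable maps $\theta_t:O_t\to\hat O_t$, bijective up to null sets, such that almost surely*
$$\hat N=\{(\theta_t(o_t))_t:\ o\in N\},\qquad\text{where }\theta_t(\varnothing)=\varnothing .$$

**Corollary 3.** *Let $x=z^1\otimes z^2\otimes\cdots\otimes N$ satisfy (A1) and (A2), where the $z^i$ are non-Gaussian primes and $N$ is a cloud. Let $x=\hat z^1\otimes\hat z^2\otimes\cdots\otimes\hat N$ be any factorization into primes and a cloud.*

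*(a) The $\hat z^j$ are the $z^i$ up to order, and $\hat N$ is related to $N$ as in Theorem 2(b).*

*(b) Suppose that there are two frames and that the objects present in both have finite positive intensity. Normalize it, so that a single object is a video. Suppose that in each model this video is the product of its label and of non-Gaussian primes, called attributes, which jointly satisfy (A1) and (A2). Then the two labels determine each other and, given almost any label, the two models have the same attributes up to order.*

**Discussion.** The hypothesis of Theorem 2(b) allows an arbitrary bijection between whole scenes. Such a map could change the number of objects, exchange attributes between them, or encode one object relative to another. The theorem excludes all of this. Slot Attention builds a common format for all objects into the architecture, whereas here the data force the recovery map to be the same for every object.

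### 3.3 Are the Assumptions Necessary?

**Proposition 4.** *Theorem 1 fails if (A2) is dropped. It also fails if (A1) is weakened to the requirement that no non-constant function of a frame is a function of its context.*

**Discussion.** For two frames, (A2) can always be enforced by discarding what is unpredictable. Replace each frame by its minimal sufficient statistic for the other. The new pair satisfies (A2), and every factorization of the original pair induces one of the new pair (Section 4.1). Under (A1) alone, Theorem 1 therefore classifies the predictive content of all factors.

## 4 Proofs

### 4.1 Preliminaries

For $J\subset\mathbb T$ write $\mathcal F_J=\sigma(x_t:t\in J)$. For a factorization $x=a\otimes a'$, define $\mathcal A_J$ and $\mathcal A'_J$ in the same way. We write $L^2_0$ for centered real square-integrable variables. All these spaces are separable. We use five standard facts.

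**(F1)** If $\mathcal U,\mathcal U'$ are independent, then $L^2(\mathcal U\vee\mathcal U')=L^2(\mathcal U)\otimes L^2(\mathcal U')$. For $\mathcal V\subset\mathcal U$ and $\mathcal V'\subset\mathcal U'$, conditional expectation onto $\mathcal V\vee\mathcal V'$ is the tensor product of those onto $\mathcal V$ and $\mathcal V'$.

**(F2)** In the same situation, $(\mathcal V\vee\mathcal V')\cap\mathcal U=\mathcal V$. For both facts see [Tsi14, Section 2.3].

**(F3)** For a Gaussian space $G$, the space $L^2(\sigma(G))$ is the orthogonal sum of the Wiener chaoses, and the $n$-th chaos is the $n$-th symmetric tensor power of $G$. Conditioning on a closed subspace acts on it as the $n$-th tensor power of the orthogonal projection [Jan97, Chapter 4].

**(F4)** A square-integrable function of a Poisson process with σ-finite intensity $\nu$ has a unique expansion $\sum_n I_n(f_n)$ in multiple integrals with symmetric kernels. Conditioning on the points in a set $D$ multiplies $f_n$ by $1_D^{\otimes n}$ [LP17, Chapter 18]. Write $I=I_1$. The vector $(I(u_1),\dots,I(u_k))$ is infinitely divisible with no Gaussian part, and its Lévy measure is the image of $\nu$ under $(u_1,\dots,u_k)$, off the origin. The Gaussian part and the Lévy measure are determined by the law [Sat99, Theorem 8.1].

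**(F5)** A centered, $L^2$-continuous process in $\mathbb R^k$ that starts at $0$ and has independent increments has a càdlàg version. Its jumps form a Poisson process with no fixed jump times. The process is the compensated sum of its jumps plus a centered Gaussian process independent of the jumps [Sat99, Theorems 11.5 and 19.2].

**Lemma 5.** *If $x$ satisfies (A1) and (A2), so does each of its factors.*

*Proof.* (A1) is clear. Let $\mathcal F_t^*$ be the σ-field generated by the variables in (A2), and define $\mathcal A_t^*$ and $\mathcal A_t'^*$ likewise for $a$ and $a'$. By (F1),
$$\mathcal F_t^*=\mathcal A_t^*\vee\mathcal A_t'^*.\tag{1}$$
If $\mathcal F_t^*=\mathcal F_t$, then (F2) gives $\mathcal A_t^*=\mathcal A_t$. $\square$

Equation (1) does not use (A2). For two frames, it shows that factorizations pass to the sufficient statistics $(\mathcal F_1^*,\mathcal F_2^*)$. This pair satisfies (A2), because the frames are conditionally independent given $\mathcal F_2^*$, so that $\mathbb E[f\mid\mathcal F_1]=\mathbb E[\mathbb E[f\mid\mathcal F_2^*]\mid\mathcal F_1^*]$ for $f\in L^2(\mathcal F_2)$, and symmetrically. This justifies the discussion in Section 3.3.

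### 4.2 Non-Commuting Projections Are Gaussian

Let $H$ be a closed subspace of $L^2_0$ and put $\varphi(h)=\mathbb Ee^{ih}$. For an orthogonal projection $P$ of $H$, write $P'=\mathrm{Id}-P$. We call $P$ *splitting* if $PH$ and $P'H$ are independent. Equivalently,
$$\varphi(h)=\varphi(Ph)\,\varphi(P'h)\qquad\text{for all }h\in H.\tag{2}$$
Iterating (2) shows that commuting splitting projections generate a Boolean algebra of splitting projections, and that mutually orthogonal ones have jointly independent ranges. By continuity of $\varphi$, strong limits of splitting projections are splitting.

Let $\mathfrak S$ be any family of splitting projections. A *word* is a finite, possibly empty, product of its members. Define
$$H^c=\{h:\ PQWh=QPWh\ \text{ for all }P,Q\in\mathfrak S\text{ and all words }W\},\qquad H^g=H\ominus H^c.$$
Both subspaces are invariant under $\mathfrak S$, and $H^g$ is the closed span of the ranges of the operators $W(PQ-QP)$.

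**Lemma 6.** *The space $H^g$ is Gaussian and independent of $H^c$.*

*Proof.* Extend the inner product bilinearly to the complexification of $H$. For $h\in H$, define a vector $m(h)$ and a bounded operator $B_h$ by
$$\langle m(h),u\rangle=\mathbb E[ue^{ih}],\qquad \langle B_hu,v\rangle=\varphi(h)\,\mathbb E[uve^{ih}]-\mathbb E[ue^{ih}]\,\mathbb E[ve^{ih}].$$
Note that $B_0=\mathrm{Id}$. If $P$ is splitting, independence gives $\langle B_hPu,P'v\rangle=0$, so $B_h$ commutes with $P$. Independence also gives
$$Pm(h)=\varphi(P'h)\,m(Ph),\qquad B_hP=\varphi(P'h)^2B_{Ph}P.\tag{3}$$
The second identity, applied to $P'$ at the point $Ph$, reads $B_{Ph}P'=\varphi(Ph)^2P'$. For $V=PQP'$ with $P,Q\in\mathfrak S$ we therefore get
$$B_hV=\varphi(P'h)^2B_{Ph}V=\varphi(P'h)^2\,VB_{Ph}P'=\varphi(h)^2V .$$
The same holds for $P'QP$, and hence for $PQ-QP=PQP'-P'QP$. Since $B_h$ commutes with all words,
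$$B_hu=\varphi(h)^2u\qquad\text{for all }h\in H,\ u\in H^g.\tag{4}$$

Fix $h\in H^c$ and $u\in H^g$. It suffices to show that
$$\varphi(h+u)=\varphi(h)\,e^{-\|u\|^2/2}.\tag{5}$$
The function $F(s)=\varphi(h+su)$ is $C^2$, and (4) at the point $h+su$ gives $FF''-(F')^2=-\|u\|^2F^2$. On a maximal interval where $F\neq0$, it is thus the exponential of a quadratic polynomial, which cannot tend to zero at a finite endpoint. So $F$ vanishes everywhere or nowhere. In the first case (5) is trivial.

In the second case $\varphi(h)\ne0$, and by (2) we have $\varphi(Wh)\ne0$ for every word $W$. Put $\eta=m/\varphi$. By (2) and (3), $\eta(Wh)=W\eta(h)$. Hence
$$PQW\eta(h)=\eta(PQWh)=\eta(QPWh)=QPW\eta(h),$$
so the real and imaginary parts of $\eta(h)$ lie in $H^c$. It follows that $F'(0)=i\varphi(h)\langle\eta(h),u\rangle=0$. Together with $(F'/F)'=-\|u\|^2$, this proves (5). $\square$

### 4.3 Additive Features Determine the Frames

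We call a linear subspace $V\subset L^2_0(\mathcal F_J)$ *additive* if, for every factorization $x=a\otimes a'$,
$$V=\big(V\cap L^2(\mathcal A_J)\big)+\big(V\cap L^2(\mathcal A'_J)\big).$$
The two components of $f\in V$ are then $P_af:=\mathbb E[f\mid a]$ and $P_{a'}f$. Sums and closures of additive subspaces are additive, so there is a largest one. We denote it by $H_J$. Each $P_a$ is a splitting projection of $H_J$.

**Lemma 7.** *The set $H_J^\infty$ of those $f\in H_J$ with $\mathbb Ee^{sf}<\infty$ for all $s\in\mathbb R$ is an additive subspace and is dense in $H_J$.*

*Proof.* It is a subspace by Cauchy–Schwarz and is additive by Jensen's inequality. Decompose $H_J=H^g\oplus H^c$ with respect to the family of all $P_a$. By Lemma 6, $H^g\subset H_J^\infty$. Let $f\in H_J$ be orthogonal to $H_J^\infty$, so that $f\in H^c$. We show that $f=0$.

Let $\mathfrak B$ be the Boolean algebra generated by the restrictions of the $P_a$ to $H^c$. For a partition $\pi=\{Q_1,\dots,Q_k\}$ of the identity in $\mathfrak B$, the variables $f_j=Q_jf$ are independent. Let $\tau$ be clipping to $[-1,1]$, and set
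$$f^\pi=\sum_j\big(\tau(f_j)-\mathbb E\tau(f_j)\big).$$
The summands are centered, independent, and bounded by $2$, and their variances add up to at most $\|f\|^2$. Since $e^w\le1+w+w^2e^{|w|}$, we obtain
$$\|f^\pi\|\le\|f\|,\qquad \mathbb Ee^{sf^\pi}\le\exp\big(s^2e^{2|s|}\|f\|^2\big).$$
The partitions are directed by refinement. Let $f^*$ be a weak cluster point of the net $(f^\pi)$ in $L^2_0(\mathcal F_J)$. The exponential bounds define a closed convex set, so $f^*$ satisfies them too.

For $Q\in\mathfrak B$, let $\mathbb E_Q$ be conditional expectation given $QH^c$. If $\pi$ refines $\{Q,Q'\}$, then $\mathbb E_Qf^\pi$ is the sum of the terms with $Q_j\le Q$. So for fixed $Q$ and $a$, and all sufficiently fine $\pi$,
$$\mathbb E_{\mathrm{Id}}f^\pi=f^\pi,\qquad \mathbb E_Qf^\pi=\mathbb E_{QP_a}f^\pi+\mathbb E_{QP_{a'}}f^\pi .$$
These identities pass to $f^*$. They show that the span of $\{\mathbb E_Qf^*:Q\in\mathfrak B\}$ is additive and contains $f^*$. Hence $f^*\in H_J^\infty$ and $\langle f,f^*\rangle=0$. Consequently
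$$\varepsilon_\pi:=\langle f,f^\pi\rangle=\sum_j\mathbb E\min(f_j^2,|f_j|)$$
takes arbitrarily small values. Both $\tau(w)^2$ and $|w-\tau(w)|$ are at most $\min(w^2,|w|)$. Therefore
$$\mathbb E|f|\le\|f^\pi\|+\mathbb E|f-f^\pi|\le\sqrt{\varepsilon_\pi}+2\varepsilon_\pi,$$
and $f=0$. $\square$

**Lemma 8.** *For all $J,K\subset\mathbb T$, the operator $\mathbb E[\,\cdot\mid\mathcal F_K]$ maps $L^2(\sigma(H_J))$ into $L^2(\sigma(H_K))$.*

*Proof.* For $f\in H_J^\infty$, put $\Lambda f=\log\mathbb E[e^f\mid\mathcal F_K]$. It is square-integrable, since
$$\mathbb E[f\mid\mathcal F_K]\le\Lambda f\le\mathbb E[e^f\mid\mathcal F_K].$$
For $x=a\otimes a'$, (F1) gives $\Lambda f=\Lambda(P_af)+\Lambda(P_{a'}f)$, and the two terms are measurable for $\mathcal A_K$ and $\mathcal A'_K$ respectively. So the variables $\Lambda f-\mathbb E\Lambda f$ span an additive subspace, which lies in $H_K$. Thus $\mathbb E[e^f\mid\mathcal F_K]$ is $\sigma(H_K)$-measurable.

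It remains to see that the $e^f$ span a dense subspace of $L^2(\sigma(H_J))$. Let $w$ in this space be orthogonal to all of them. The entire function $\zeta\mapsto\mathbb E[we^{\zeta f}]$ vanishes on $\mathbb R$, so $\mathbb E[we^{if}]=0$ for all $f\in H_J^\infty$. By uniqueness of Fourier transforms, $\mathbb E[w\mid f_1,\dots,f_n]=0$ for all $f_1,\dots,f_n\in H_J^\infty$. Lemma 7 and martingale convergence give $w=0$. $\square$

From now until the end of Section 4.6, we assume (A1) and (A2). Fix $t$ and $r\in(0,1)$ with $r\ge\rho_t^2$. On $L^2(\mathcal F_t)$, define
$$Tf=\mathbb E\big[\mathbb E[f\mid\mathcal F_{C(t)}]\mid\mathcal F_t\big].$$
This operator is self-adjoint and fixes constants, and $0\le T\le r$ on $L^2_0(\mathcal F_t)$.

**Lemma 9.** *Let $V\subset L^2_0(\mathcal F_t)$ be additive, and let $M=L^2(\mathcal F_t)\ominus L^2(\sigma(V))$. Suppose that $M$ is $T$-invariant and that $T\le\lambda$ on $M$, with $\lambda>0$. Then the spectral subspace of $T|_M$ for the interval $(r\lambda,\lambda]$ is additive.*

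*Proof.* Let $x=a\otimes a'$. By (F1), $T$ preserves $L^2(\mathcal A_t)$ and $L^2(\mathcal A'_t)$ and is the tensor product of its restrictions to them. Since $V$ is additive, $\sigma(V)=\mathcal V\vee\mathcal V'$ with $\mathcal V=\sigma(P_aV)$ and $\mathcal V'=\sigma(P_{a'}V)$.

The space $M_a=L^2(\mathcal A_t)\ominus L^2(\mathcal V)$ equals $M\cap L^2(\mathcal A_t)$. It is therefore $T$-invariant, and so is $L^2(\mathcal V)$. Defining $M_{a'}$ likewise, we have
$$M=M_a\ \oplus\ M_{a'}\ \oplus\ \big(M_a\otimes L^2_0(\mathcal A'_t)\big)\ \oplus\ \big(L^2_0(\mathcal V)\otimes M_{a'}\big).$$
All four summands are invariant, and $T\le r\lambda$ on the last two. So the spectral subspace is the sum of its intersections with $M_a$ and $M_{a'}$. $\square$

**Proposition 10.** *We have $\sigma(H_t)=\mathcal F_t$.*

*Proof.* By two applications of Lemma 8, $T$ preserves $L^2(\sigma(H_t))$, and hence also its orthogonal complement $M$. Let $\lambda=\|T|_M\|$. If $\lambda>0$, Lemma 9 gives a non-zero additive subspace of $M$. This is impossible, since every additive subspace lies in $H_t$, which is orthogonal to $M$.

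Hence every $w\in M$ satisfies $\|\mathbb E[w\mid\mathcal F_{C(t)}]\|^2=\langle Tw,w\rangle=0$. So the variables in (A2) are orthogonal to $M$, which means that they are $\sigma(H_t)$-measurable. They generate $\mathcal F_t$. $\square$

We can now translate factors into projections. Let $H$ be the closed span of all the $H_t$. Let $\mathfrak P$ be the set of splitting projections $P$ of $H$ with $PH_t\subset H_t$ for all $t$.

**Lemma 11.** *The map $a\mapsto P_a$ is a bijection from the factors of $x$ to $\mathfrak P$, with inverse $P\mapsto(\sigma(PH_t))_t$. Factorizations correspond to orthogonal decompositions of the identity. Moreover, $a$ is a factor of $b$ if and only if $P_a\le P_b$.*

*Proof.* If $x=a\otimes a'$, then $P_a\in\mathfrak P$ and $P_{a'}=P_a'$ by additivity. By Proposition 10, $\sigma(P_aH_t)$ and $\sigma(P_{a'}H_t)$ generate $\mathcal F_t$. So $\sigma(P_aH_t)=\mathcal A_t$ by (F2).

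Conversely, let $P_1,P_2,\ldots\in\mathfrak P$ be orthogonal with sum $\mathrm{Id}$. Their ranges are independent, and the spaces $P_iH_t$ generate $\mathcal F_t$. They thus define a factorization, and conditioning on its $i$-th factor acts on $H$ as $P_i$.

The projections of any factorization are orthogonal, so their sum $R$ lies in $\mathfrak P$. The space $R'H$ is independent of $RH$, which determines $x$. Hence $R=\mathrm{Id}$. Finally, if $P_a\le P_b$, then $P_b-P_a\in\mathfrak P$ gives a complement of $a$ in $b$. The converse is clear. $\square$

**Lemma 12.** *If $x$ is Gaussian, its spaces $G_t$ are additive and uniquely determined, and all its factors are linear.*

*Proof.* By (F3), $T$ acts on the $n$-th chaos of $G_t$ as $S^{\otimes n}$, where $S=T|_{G_t}$ satisfies $0\le S\le r$. Let $V_k$ be the spectral subspace of $S$ for $(r^k,r]$, so that $V_1=\{0\}$.

The space $M=L^2(\mathcal F_t)\ominus L^2(\sigma(V_k))$ is invariant, and consists of the tensors with at least one entry in $G_t\ominus V_k$. Thus $T\le r^k$ on its part in the first chaos, and $T\le r^{k+1}$ on its part in the higher chaoses. The spectral subspace of $T|_M$ for $(r^{k+1},r^k]$ is therefore $V_{k+1}\ominus V_k$. By induction, each $V_k$ is determined by $T$, and it is additive by Lemma 9.

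The operator $T$ vanishes on the orthogonal complement of $L^2(\sigma(\bigcup_kV_k))$. As in Proposition 10, (A2) then shows that $\bigcup_kV_k$ generates $\mathcal F_t$. Its orthogonal complement in $G_t$ is independent of it, and hence zero. So $G_t$ is the closure of $\bigcup_kV_k$, which is unique and additive. For any factor $a$, (F2) now gives $\mathcal A_t=\sigma(P_aG_t)$. $\square$

### 4.4 Proof of Theorem 2

We apply the preceding results to $x=N$. A function on $O_t$ is regarded as a function of objects that vanishes when $o_t=\varnothing$.

**Step 1: every $f\in H_t$ has the form $I(u)$ with $u\in L^2(\nu_t)$.** Partition the labels into intervals. The corresponding sub-clouds form a factorization, so by Lemma 11, $f$ is the sum of its conditional expectations given each of them. By (F4), the kernel $f_n$ vanishes unless its $n$ arguments have labels in the same interval. Refining the partition shows that it vanishes unless the labels coincide. For $n\ge2$ this is a null set.

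**Step 2: additive features separate object states.** Let $f_{t,n}=I(u_{t,n})$, $n\in\mathbb N$, be dense in $H_t$. We claim that $u_t=(u_{t,n})_n:O_t\to\mathbb R^{\mathbb N}$ is non-zero and injective off a null set.

Let $\mathcal O$ be the σ-field generated by $u_t$ on $\{u_t\ne0\}$. The measure $\nu_t$ is σ-finite on $\mathcal O$, because each $u_{t,n}$ is square-integrable. The restriction of $N_t$ to $\mathcal O$ is a Poisson process that determines all the $f_{t,n}$. By Proposition 10, it determines $I(w)$ for every $w\in L^2(\nu_t)$.

Expand $I(w)$ in the chaos of this restricted process. By uniqueness of the expansion, $w$ is almost everywhere a function of $u_t$ that vanishes where $u_t=0$. The claim follows by applying this to countably many functions $w$ that separate points, one of which is strictly positive.

**Step 3: part (a).** Let $P\in\mathfrak P$. Choose dense sequences $I(v_{t,n})$ in $PH_t$ and $I(v'_{t,n})$ in $P'H_t$. The Lévy measure of an independent pair is carried by the axes. Hence $v_{t,n}v'_{s,k}=0$ holds $\nu$-almost everywhere, for all $s,t,n,k$.

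Put $D_t=\bigcup_n\{v_{t,n}\ne0\}$ and $D'_t=\bigcup_n\{v'_{t,n}\ne0\}$. These sets are disjoint, and they cover $O_t$ by Step 2. Almost no object lies in $D_t$ in one frame and in $D'_s$ in another. So the two families define complementary sub-clouds. The first determines $PH_t$ and the second determines $P'H_t$. By (F2), $\sigma(PH_t)=\sigma(N_t\cap D_t)$.

**Step 4: part (b).** The spaces $H_t$ depend only on the σ-fields of the frames. So Steps 1 and 2 also apply to $\hat N$ and give $f_{t,n}=\hat I(\hat u_{t,n})$, with $\hat u_t$ non-zero and injective.

Compare the Lévy measures of all finite subfamilies of $(f_{t,n})$. This shows that $(u_t)_t$ maps $\nu$ to the same measure to which $(\hat u_t)_t$ maps $\hat\nu$. Injective Borel maps have Borel inverses. Thus $\theta_t=\hat u_t^{-1}\circ u_t$ is a bijection up to null sets, and $\theta=(\theta_t)_t$ maps $\nu$ to $\hat\nu$.

The clouds $\theta(N)$ and $\hat N$ now have the same law, and integrating $\hat u_{t,n}$ against either one, with compensation, gives the same variable $f_{t,n}$. By Proposition 10, these variables determine all frames of $\hat N$. Distinct objects have distinct labels, so the frames determine $\hat N$ itself. Thus $\hat N=\Psi((f_{t,n})_{t,n})$ for a measurable map $\Psi$. This identity depends only on the law of the cloud, so it holds for $\theta(N)$ as well. Hence $\hat N=\theta(N)$. $\square$

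### 4.5 Proof of Theorem 1

**Step 1: the non-commuting part.** Apply Lemma 6 to $H$ and $\mathfrak P$, and let $\Gamma$ be the projection onto $H^g$. It is splitting and commutes with all of $\mathfrak P$. The orthogonal projection onto $H_t$ also commutes with all of $\mathfrak P$. It therefore preserves $H^c$ and commutes with $\Gamma$. Hence $\Gamma\in\mathfrak P$, and the corresponding factor is Gaussian.

Let $\mathfrak B=\{P\in\mathfrak P:P\le\Gamma'\}$. By the definition of $H^c$, its elements commute with all of $\mathfrak P$. So $\mathfrak B$ is a Boolean algebra, and it is closed under monotone limits.

**Step 2: the primes.** Since $H$ is separable, $\mathfrak B$ has at most countably many atoms. By Lemma 11 they are prime factors. Let $\Pi\in\mathfrak B$ be $\Gamma'$ minus their sum. There is no atom below $\Pi$.

**Step 3: the objects.** Suppose that $\Pi\ne0$. Take an orthonormal basis $(e_n)$ of $\Pi H$ and positive weights $c_n$ with sum one. Then
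$$\mu(P)=\sum_nc_n\|Pe_n\|^2$$
is a strictly positive, countably additive probability on the atomless algebra $\{P\in\mathfrak B:P\le\Pi\}$. In an atomless measure algebra every element can be halved. Repeated halving and monotone limits give an increasing family $(\Pi_s)_{s\in[0,1]}$ in this algebra with $\mu(\Pi_s)=s$. By the definition of $\mu$, it is strongly continuous.

Let $(f_{t,n})_n$ be dense in $\Pi H_t$, and put $X_{t,n}(s)=\Pi_sf_{t,n}$. Orthogonal splitting projections have independent ranges. So each finite subfamily of these processes satisfies the hypotheses of (F5), and we take càdlàg versions.

Let $O_t=[0,1]\times(\mathbb R^{\mathbb N}\setminus\{0\})$, with the first coordinate as the label. For each $s$ at which some $X_{t,n}$ jumps, create one object. Its state in frame $t$ is
$$o_t=\big(s,\ (X_{t,n}(s)-X_{t,n}(s-))_n\big)$$
if this sequence of jumps is non-zero, and $\varnothing$ otherwise. Let $N$ be the set of these objects.

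By (F5), the counts of disjoint cylinder sets of finite intensity are independent Poisson variables. Such sets form a generating ring, so $N$ is a Poisson process. Its intensity has σ-finite marginals, and each label is null because there are no fixed jump times. So $N$ is a cloud.

Also by (F5), $f_{t,n}=Y_{t,n}+Z_{t,n}$, where $Z_{t,n}$ is the compensated sum of the jumps of $X_{t,n}$, and the $Y_{t,n}$ are jointly Gaussian and independent of $N$. The variable $Z_{t,n}$ is a function of $N_t$. In turn, $N_t$ is a function of the paths $(X_{t,n})_n$, which are $\sigma(\Pi H_t)$-measurable. Therefore
$$\sigma(\Pi H_t)=\sigma(Y_{t,n}:n\in\mathbb N)\vee\sigma(N_t).$$
So the factor given by $\Pi$ is the product of a Gaussian video and the cloud $N$.

**Step 4: parts (a) and (c).** Let $g$ be the product of the Gaussian factors from Steps 1 and 3 and of the Gaussian primes from Step 2. It is Gaussian. Let the $z^i$ be the remaining primes. This proves (a).

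The projections $P_{z^i}$ and $P_N$ lie in $\mathfrak B$, so they commute with all of $\mathfrak P$, and hence so does $P_g$. Every $P\in\mathfrak P$ is thus an orthogonal sum
$$P=PP_g+\sum_iPP_{z^i}+PP_N$$
of elements of $\mathfrak P$. Each $PP_{z^i}$ is $0$ or $P_{z^i}$. By Lemma 5, we may apply Lemma 12 to $g$ and Theorem 2(a) to $N$. They show that the first term is a linear factor and that the last is a sub-cloud. Conversely, every such product is a factor. This proves (c).

**Step 5: part (b).** Consider three types of non-constant factors: Gaussian videos, non-Gaussian primes, and clouds. Each type is inherited by non-constant factors, by Lemma 12 and Theorem 2(a).

The types also exclude each other. A cloud is not prime, since it can be split by its labels. If a video were both Gaussian and a cloud, each element of $G_t$ would have the form $I(u)$, by Lemma 12 and Step 1 of Section 4.4. By (F4), such a variable is Gaussian only if it is zero.

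Now let $x=\hat g\otimes\hat z^1\otimes\cdots\otimes\hat N$ be another factorization as in (a). Take one term from each factorization. Their projections commute, and the product is a factor of both terms. It therefore vanishes if the types differ. Since each family of projections sums to the identity, $P_{\hat g}=P_{\hat g}P_g=P_g$, and likewise $P_{\hat N}=P_N$. Each $\hat z^j$ shares a non-constant factor with some $z^i$, and so equals it, and vice versa. The spaces $G_t$ are unique by Lemma 12. $\square$

### 4.6 Proof of Corollary 3

By Theorem 1(b) and (c), the prime factors of $x$ are exactly the $z^i$. So the $\hat z^j$ are non-Gaussian, and (a) follows from Theorem 1(b), Lemma 5, and Theorem 2(b).

For (b), the maps $\theta_1,\theta_2$ identify the single-object videos of the two models. By (F1), the operator $T$ of this video is the tensor product of the identity on functions of the label and the operator $T$ of the attributes. By (A1), its fixed vectors are exactly the functions of the label. This holds in both models, so the labels determine each other. Given almost any label, the two families of attributes are factorizations of the same video into non-Gaussian primes, and Theorem 1(b) applies. $\square$

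### 4.7 Proof of Proposition 4

Let $x_1,x_2$ be independent and uniform on $[0,1]$, so that (A1) holds. This video is Gaussian. It is also a product of non-Gaussian primes, one for each binary digit of each frame. So uniqueness fails without (A2).

For the second claim, let $\Sigma$ be the compact dual of the discrete group $\mathbb Q^2$, with characters $\chi_q$. Map $\mathbb R^2$ into $\Sigma$ by the homomorphism $j$ with $\chi_q(j(w))=e^{iq\cdot w}$. Let $x_1$ be Haar distributed, and let $x_2=x_1+j(w)$ for an independent standard Gaussian vector $w$. Then
$$\mathbb E[\chi_q(x_2)\mid x_1]=e^{-|q|^2/2}\chi_q(x_1),$$
and the same holds with the frames exchanged. So (A2) holds and $T\chi_q=e^{-|q|^2}\chi_q$. Only constants are fixed by $T$, so no non-constant function of one frame is a function of the other.

For $e\in\mathbb Q^2\setminus\{0\}$, let $a^e_t=(\chi_q(x_t))_{q\in\mathbb Qe}$. If $e\perp e'$, then $\mathbb Q^2=\mathbb Qe\oplus\mathbb Qe'$, and $e\cdot w$ is independent of $e'\cdot w$. Hence $x=a^e\otimes a^{e'}$.

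On $L^2(\sigma(a^e_t))$, the operator $T$ has pure point spectrum, and all its eigenfunctions are bounded. A non-zero space $G_t$ of a Gaussian factor of $a^e$ would be $T$-invariant and would thus contain a bounded Gaussian eigenfunction. So $a^e$ has no non-constant Gaussian factor.

If Theorem 1 held, every $a^e$ would be a product of some of the $z^i$ and a sub-cloud. Such products have common refinements. So $\sigma(a_1^{(1,1)})$ would be generated by its intersections with $\sigma(a_1^{(1,0)})$ and $\sigma(a_1^{(0,1)})$. Both intersections are trivial, since distinct lines in $\mathbb Q^2$ meet only at $0$. This is a contradiction. $\square$

## 5 Discussion

Under two conditions on the observed distribution, we have described every way of splitting a video into independent parts. Factors of variation are the atoms of the resulting algebra, objects are the jumps of its continuous part, and all remaining ambiguity is linear and Gaussian.

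### 5.1 Limits of this Work

Our results concern the exact distribution and give no sample complexity or efficient algorithm. Factors are independent as whole processes, so variables that interact causally are not separated. For the same reason we do not cover the model of [Loc21, Chapter 12] in which exactly $k$ factors change, since fixing $k$ couples them. We also require each frame to determine its latent state, which excludes occlusion that hides one object behind another.

### 5.2 Open Problems

First, objects with no persistent label are not separated by any factorization, and we do not know whether Theorem 2(b) extends to them. Second, Proposition 4 shows that new kinds of factors appear when the maximal correlation reaches one. It would be interesting to classify them, and to see whether the black noises of [Tsi14] occur. Third, since the primes are canonical, the search for causal variables can be carried out inside each prime separately. Which further structure of a prime is identifiable remains open.

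## References

[Bra+23] J. Brady, R. S. Zimmermann, Y. Sharma, B. Schölkopf, J. von Kügelgen, W. Brendel. Provably learning object-centric representations. ICML, 2023.

[Com94] P. Comon. Independent component analysis, a new concept? *Signal Processing* 36, 1994.

[Fel71] J. Feldman. Decomposable processes and continuous products of probability spaces. *J. Funct. Anal.* 8, 1971.

[FL08] T. Foertsch, A. Lytchak. The de Rham decomposition theorem for metric spaces. *Geom. Funct. Anal.* 18, 2008.

[Gre+19] L. Gresele, P. K. Rubenstein, A. Mehrjou, F. Locatello, B. Schölkopf. The incomplete Rosetta Stone problem: identifiability results for multi-view nonlinear ICA. UAI, 2019.

[GT12] H. W. Gutch, F. J. Theis. Uniqueness of linear factorizations into independent subspaces. *J. Multivariate Anal.* 112, 2012.

[Häl+21] H. Hälvä, S. Le Corff, L. Lehéricy, J. So, Y. Zhu, E. Gassiat, A. Hyvärinen. Disentangling identifiable features from noisy data with structured nonlinear ICA. NeurIPS, 2021.

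[HM17] A. Hyvärinen, H. Morioka. Nonlinear ICA of temporally dependent stationary sources. AISTATS, 2017.

[Jan97] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

[KLB26] D. Klindt, Y. LeCun, R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

[Lac+23] S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. NeurIPS, 2023.

[Loc+19] F. Locatello, S. Bauer, M. Lucic, G. Rätsch, S. Gelly, B. Schölkopf, O. Bachem. Challenging common assumptions in the unsupervised learning of disentangled representations. ICML, 2019.

[Loc21] F. Locatello. *Enforcing and Discovering Structure in Machine Learning.* PhD thesis, ETH Zurich. arXiv:2111.13693, 2021.

[LP17] G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[McK71] R. McKenzie. Cardinal multiplication of structures with a reflexive relation. *Fund. Math.* 70, 1971.

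[Roy09] E. Roy. Poisson suspensions and infinite ergodic theory. *Ergodic Theory Dynam. Systems* 29, 2009.

[Sat99] K. Sato. *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press, 1999.

[SO23] A. Schell, H. Oberhauser. Nonlinear independent component analysis for discrete-time and continuous-time signals. *Ann. Statist.* 51, 2023.

[SZW14] H. Sprekeler, T. Zito, L. Wiskott. An extension of slow feature analysis for nonlinear blind source separation. *JMLR* 15, 2014.

[The04] F. J. Theis. A new concept for separability problems in blind source separation. *Neural Computation* 16, 2004.

[Tsi04] B. Tsirelson. Nonclassical stochastic flows and continuous products. *Probab. Surveys* 1, 2004.

[Tsi14] B. Tsirelson. Noise as a Boolean algebra of σ-fields. *Ann. Probab.* 42, 2014.

[Wit75] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28, 1975.
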